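# Markov Kernels and Optimal Control Beyond Quadratic Killing: A Uniform Formula and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controllable linear time-varying (LTV) diffusion
$$\mathrm dx_\tau=A_\tau x_\tau\,\mathrm d\tau+\sqrt2B_\tau\,\mathrm dw_\tau$$
whose mass is killed at rate $q$. For convex quadratic $q$, Teter, Wang, Shivakumar and Halder expressed its Markov kernel $\kappa$ through the value $S$ of a deterministic optimal control problem. We extend their result to non-quadratic rates, including rates of polynomial and exponential growth. For the Van Vleck kernel $\hat\kappa$ built from $S$, we prove for convex $q$ that
$$\sup_{x,y}|\log(\kappa/\hat\kappa)|\le c_nM^2\gamma .$$
Here $\gamma$ measures the total injected noise, and $M$ bounds the third and fourth derivatives of $q$ relative to its Hessian. The estimate holds on every horizon. It depends neither on the size of $q$ nor on the conditioning of the controllability Gramian. The quadratic case is $M=0$. For time-invariant rates with positive definite Hessian, we prove that our hypothesis is also necessary for an estimate with this uniformity. We also treat semiconvex rates, and we bound the error made by using $\hat\kappa$ in a Schrödinger bridge.

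*Index Terms:* Markov kernel, optimal control, Van Vleck determinant, Riccati equation, Schrödinger bridge.

## I. Introduction

A Markov kernel $\kappa(t_0,x,t,y)$ records how much of the mass released from $x\in\mathbb R^n$ at time $t_0$ is found at $y\in\mathbb R^n$ at time $t>t_0$. Put $\hat B_\tau:=\sqrt2B_\tau$ and $D_\tau:=\hat B_\tau\hat B_\tau^\top$. For the Itô process
$$\mathrm dx_\tau=A_\tau x_\tau\,\mathrm d\tau+\hat B_\tau\,\mathrm dw_\tau \tag{1}$$
with state transition matrix $\Phi_{\tau\sigma}$, the kernel is the Gaussian density $\kappa_0$ with mean $\Phi_{tt_0}x$ and covariance
$$\Gamma:=\int_{t_0}^t\Phi_{t\tau}D_\tau\Phi_{t\tau}^\top\,\mathrm d\tau .$$
If mass is also killed at rate $q(\tau,z)$, the kernel becomes
$$\kappa:=\kappa_0\;\mathbb E\Big[e^{-\int_{t_0}^tq(\tau,x_\tau)\mathrm d\tau}\,\Big|\,x_{t_0}=x,\ x_t=y\Big]. \tag{2}$$
This is the Feynman–Kac form of the Green's function of
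$$\partial_t\kappa=-\langle\nabla_y,\kappa A_ty\rangle+\langle B_tB_t^\top,\nabla_y^2\kappa\rangle-q(t,y)\kappa. \tag{3}$$

In the Schrödinger bridge problem (SBP), one steers a given distribution to another, and $q$ is the state cost. The Sinkhorn recursion for this problem integrates $\kappa$ over the whole state space. A substitute for $\kappa$ should therefore have a small *relative* error at *all* pairs $(x,y)$.

The main result of [1] treats $q=\frac12z^\top Q_\tau z$ with $Q_\tau\succeq0$. It gives $\kappa=c(t,t_0)e^{-S(x,y)}$, where $S=\frac12\mathrm{dist}^2_{tt_0}$ is the value of a deterministic optimal control problem (OCP). We ask for which other $q$ this OCP still determines the kernel, and to what accuracy.

### Contributions

- Theorem 1 determines $\kappa$ from the OCP, up to an explicit factor independent of $x,y$, for every controllable LTV pair and an infinite-dimensional class of killing rates. No small parameter is needed. For quadratic rates the factor equals one.
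- Theorem 2 shows that the hypothesis on $q$ is necessary and that the dependence on $M$ and $\gamma$ is sharp. Under a stronger one-line hypothesis, the dependence on the dimension is sharp too.

### Related works

Exact kernels for quadratic rates appear in [1], [2]. They are instances of the general Mehler formulas of Hörmander [3] and, for time-varying coefficients, Pravda-Starov [4].

The kernel $\hat\kappa$ used below goes back to Van Vleck [5], and its determinant identity to Gel'fand and Yaglom [6]. It is the leading term in small-time and small-noise asymptotics [7]–[9], and Kolokoltsov [9] includes degenerate diffusions. The estimates of this type known to us are either local in the endpoints or assume a bounded Hessian and a short horizon.

For $(A,B)=(0,I)$ and confining potentials, Chen and Wang [10] and Baraniewicz and Kaleta [11] prove global two-sided bounds. They allow rough potentials, which we do not. Their upper and lower bounds have different constants in the exponent, so the ratio of the two is unbounded, already for $q=|z|^4$. Corollary 2 closes this gap for smooth convex rates such as $|z|^p$, $p\ge4$.

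Laplace approximation in high dimension is studied in [12], [13], under conditions that make the integral concentrate.

| Ref. | Dynamics | Killing rate | Information on $\kappa$ |
|---|---|---|---|
| [2] | $(0,I)$ | fixed convex quadratic | exact |
| [1], [4] | LTV | convex quadratic | exact |
| [7]–[9] | various | smooth | asymptotic |
| [10], [11] | $(0,I)$ | confining | global, unmatched exponents |
| This work | LTV | **A2**–**A3** | global, bounded relative error |

*Table I: Results on the kernel (2).*

Our proof applies the Elworthy–Truman argument [7] to an auxiliary heat flow on the space of controls, of the kind used in Polchinski's renormalization [14]. The error then becomes an integral over the whole horizon. We bound it along every path, independently of the size of $\nabla^2q$, using a filtering Riccati equation and a Bellman function argument of Culiuc and Treil [15].

### Organization

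Sec. II defines $\hat\kappa$, and Sec. III evaluates it in the known cases. Sec. IV states the main results and applies them to the SBP. Sec. V concludes. The longer proofs are in the Appendix.

## II. Markov Kernels and Pre-factors

Following [1], replace the noise in (1) by a control and set
$$\begin{aligned}S(x,y):=\ &\min_u\int_{t_0}^t\Big(\tfrac12|u_\tau|^2+q(\tau,z_\tau)\Big)\mathrm d\tau\\ &\text{subject to }\dot z_\tau=A_\tau z_\tau+\hat B_\tau u_\tau,\quad z_{t_0}=x,\quad z_t=y.\end{aligned}\tag{4}$$

Beyond the quadratic case, one should not expect the pre-factor of $e^{-S}$ to be independent of the endpoints; see [16] for the analogous statement about one-dimensional quantum propagators. We therefore use
$$\hat\kappa(t_0,x,t,y):=\left(\frac{\det(-\nabla_x\nabla_yS(x,y))}{(2\pi)^n\det\Phi_{tt_0}}\right)^{1/2}e^{-S(x,y)}. \tag{5}$$
Both the exponent and the pre-factor now come from the OCP (4).

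## III. Pre-factors from Optimal Control

**No killing.** If $q=0$, then $S=\frac12(y-\Phi_{tt_0}x)^\top\Gamma^{-1}(y-\Phi_{tt_0}x)$. Hence $-\nabla_x\nabla_yS=\Phi_{tt_0}^\top\Gamma^{-1}$ and $\hat\kappa=\kappa_0$.

**Quadratic killing.** In [1, (29)–(30)], $S$ is computed as a quadratic form with $-\nabla_x\nabla_yS=\hat\Phi^\top\hat\Gamma^{-1}$. Here $\hat\Phi$ and $\hat\Gamma$ are the transition matrix and Gramian of the Riccati closed loop. The pre-factor in (5) is then
$$c(t,t_0)=\left(\frac{\det\hat\Phi}{(2\pi)^n\det\Phi_{tt_0}\det\hat\Gamma}\right)^{1/2}. \tag{6}$$

**The kernel in [2].** For $(A,B)=(0,I)$ and $q=\frac14\sum_i\omega_i^2z_i^2$, formula (6) gives the known value $\prod_i\big(\omega_i/(4\pi\sinh\omega_i(t-t_0))\big)^{1/2}$.

## IV. Distance and Kernel for Non-Quadratic State Cost

Let
$$L_\tau u:=(Lu)_\tau:=\int_{t_0}^\tau\Phi_{\tau\sigma}\hat B_\sigma u_\sigma\,\mathrm d\sigma ,$$
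and let $\mathcal U:=\ker L_t$ be the space of square integrable controls that steer $0$ to $0$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. With $a_\tau:=\max\{0,\lambda_{\max}(A_\tau+A_\tau^\top)\}$, define
$$\ell:=\sup_{u\in\mathcal U,\ \|u\|\le1}\|Lu\|^2,\qquad \gamma:=\int_{t_0}^te^{\int_\tau^ta_\sigma\mathrm d\sigma}\operatorname{tr}D_\tau\,\mathrm d\tau. \tag{7}$$
If $A_\tau+A_\tau^\top\preceq0$, then $\gamma=2\int\operatorname{tr}(B_\tau B_\tau^\top)\mathrm d\tau$.

We use the following assumptions.

**A1.** $A_\tau$ and $B_\tau$ are continuous on $[t_0,t]$, and $\Gamma\succ0$.

**A2.** $q$ and its $z$-derivatives up to order four are continuous on $[t_0,t]\times\mathbb R^n$. For some $\alpha\ge0$ with $\alpha\ell<1$,
$$K(\tau,z):=\nabla^2q(\tau,z)+\alpha I\succeq0 .$$

Put $\beta:=(1-\alpha\ell)^{-1}$ and $|v|_K:=(v^\top Kv)^{1/2}$. For convex $q$ one may take $\alpha=0$ and $\beta=1$ on every horizon.

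**A3.** There is $M\ge0$ such that, at every $(\tau,z)$ and for all $h,v\in\mathbb R^n$,
$$|\nabla^3q[h,v,v]|\le M|h|_K|v||v|_K,\qquad|\nabla^4q[h,h,v,v]|\le M^2|h||h|_K|v||v|_K. \tag{8}$$

The following condition is easier to check. Appendix B shows that, under **A2**, it implies **A3** with the same $M$.

**A3′.** There is $M\ge0$ such that, at every $(\tau,z)$ and for all $h,v\in\mathbb R^n$,
$$|\nabla^4q[h,h,v,v]|\le M^2|h|^2|v|_K^2. \tag{9}$$

### A. Getting $\hat\kappa$

Computing $\hat\kappa$ requires only the Pontryagin system
$$\dot z=Az+D\lambda,\qquad\dot\lambda=\nabla q(\tau,z)-A^\top\lambda \tag{10}$$
and its linearization. The next proposition collects the classical facts in the form we need (proof in Appendix A).

**Proposition 1.** *Under **A1**–**A2**, problem (4) has a unique optimal trajectory $z$, and it solves (10). Let $Z:=\partial z_t/\partial\lambda_{t_0}$ along it. Let $\mathbf H$ be the trace class operator on $\mathcal U$ with quadratic form $\int\nabla^2q(\tau,z_\tau)[L_\tau u,L_\tau u]\,\mathrm d\tau$. Then $S\in C^2$, and*
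$$-\nabla_x\nabla_yS=Z^{-1},\qquad\det\Phi_{tt_0}\det Z=\det\Gamma\,\det(I+\mathbf H)>0. \tag{11}$$
*Moreover,*
$$\kappa/\hat\kappa=\det(I+\mathbf H)^{1/2}\;\mathbb E\,e^{-\mathcal V(\xi)}, \tag{12}$$
*where $\xi$ is the process (1) conditioned on $x_{t_0}=x_t=0$, and*
$$\mathcal V(\xi):=\int_{t_0}^t\big(q(\tau,z_\tau+\xi_\tau)-q(\tau,z_\tau)-\nabla q(\tau,z_\tau)\cdot\xi_\tau\big)\mathrm d\tau .$$

### B. Getting $\kappa$ from $\hat\kappa$

Our main result is the following (proof in Appendix B).

**Theorem 1 (Kernel for non-quadratic killing).** *Under **A1**–**A3**, for all $x,y\in\mathbb R^n$,*
$$e^{-\delta}\,\hat\kappa(t_0,x,t,y)\le\kappa(t_0,x,t,y)\le e^{\delta}\,\hat\kappa(t_0,x,t,y),\qquad\delta:=c_n\beta^4M^2\gamma . \tag{13}$$
*Here $c_n=Cn^3$ for an absolute constant $C$. Under **A3′**, one may take $c_n=n$.*

Setting $M=0$ gives the exact case.

**Corollary 1 (The kernel in [1] as a special case).** *Assume **A1**. Let $q$ be a polynomial of degree at most two in $z$, with continuous coefficients and Hessian $Q_\tau\succeq-\alpha I$, where $0\le\alpha<1/\ell$. Then $\kappa=\hat\kappa$. In the setting of [1, Thm. 1], the pre-factor is (6).*

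**Remark 1.** In [1, (34)–(36)], the pre-factor is expressed through a limit and an antiderivative involving the $(1,1)$ block of the Hessian of $S$. That block appears because the forward equation is written there in $x$. Equation (3) acts on $y$, so it must be replaced by the $(2,2)$ block. The two blocks agree in the setting of [2], but not in general.

**Example 1.** With $\alpha=0$, condition **A3′** holds with $M=|b|$ for
$$e^{b\cdot z},\qquad\cosh(b\cdot z),\qquad\log(1+e^{b\cdot z}).$$
It is preserved, with the largest of the constants $M$, by linear combinations with nonnegative continuous time-dependent coefficients. It is also preserved by adding convex quadratic or linear terms.

For instance, take an oscillator forced only through its velocity:
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \sigma\end{pmatrix},\qquad q=\tfrac12z^\top Q_\tau z+\rho_\tau e^{z_1},\qquad\sigma\ne0 .$$
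Then $|\log(\kappa/\hat\kappa)|\le4\sigma^2(t-t_0)$ for all endpoints, however large $Q_\tau\succeq0$ and $\rho_\tau\ge0$ are.

**Remark 2 (Small noise).** Replacing $(B,q,\alpha)$ by $(\sqrt\varepsilon B,q/\varepsilon,\alpha/\varepsilon)$ leaves $M$ and $\beta$ unchanged and multiplies $\gamma$ by $\varepsilon$. Suppose $\alpha=0$, $B$ is bounded and $A+A^\top\preceq0$. Then $\kappa/\hat\kappa\to1$ uniformly in space on horizons of length $o(1/\varepsilon)$.

The parameter $\alpha$ accommodates degenerate and non-convex rates, such as $|z|^p$ and double wells.

**Corollary 2 (Polynomial growth).** *Assume **A1** and the smoothness in **A2**. Suppose that for some $p\ge4$ and $b_1,b_2>0$,*
$$\nabla^2q\succeq(b_1|z|^{p-2}-b_2)I,\qquad|\nabla^4q[h,h,v,v]|\le b_2(1+|z|)^{p-4}|h|^2|v|^2 .$$
*There are $C',T_0>0$, depending only on $n,p,b_1,b_2$ and upper bounds for $\|A_\tau\|,\|B_\tau\|$, such that*
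$$\sup_{x,y}|\log(\kappa/\hat\kappa)|\le C'(t-t_0)^{\frac{p+2}{p-2}}\qquad\text{if }t-t_0\le T_0 .$$
*If $q$ is also convex in $z$, the supremum is finite on every horizon.*

*Proof.* For $T:=t-t_0\le1$ we have $\ell\le b_3T^2$ and $\gamma\le b_3T$, with $b_3$ depending only on $n$ and the bounds for $A,B$. Take $\alpha=(2b_3T^2)^{-1}$, so that $\beta\le2$. Once $\alpha\ge\max\{1,2b_2\}$, condition **A3′** holds with
$$M^2=\sup_z\frac{b_2(1+|z|)^{p-4}}{b_1|z|^{p-2}+\alpha/2}=O(\alpha^{-2/(p-2)})=O(T^{4/(p-2)}).$$
Now apply (13). For convex $q$ and any horizon, take any $\alpha\in(0,1/\ell)$. Then $K\succeq\max\{\alpha,b_1|z|^{p-2}-b_2\}I$, so **A3′** holds with a finite $M$. ∎

### C. Getting A3 back from the kernel

Let $q\in C^4(\mathbb R^n)$ be time-invariant with $\nabla^2q\succ0$. Let $M_*(q)\in[0,\infty]$ be the least constant in **A3** with $\alpha=0$. Define
$$\Lambda(q):=\sup\frac{|\log(\kappa/\hat\kappa)|}{\gamma},$$
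where $A=0$ and the supremum runs over all constant invertible $B$, all horizons, all endpoints, and all killing rates that differ from $q$ by a linear function. The next theorem is proved in Appendix C.

**Theorem 2 (Converse and sharpness).**

*(i) There are absolute constants $c,C>0$ such that*
$$c\,M_*(q)^2\le\Lambda(q)\le Cn^3M_*(q)^2 .$$
*In particular, $\Lambda(q)<\infty$ if and only if **A3** holds with $\alpha=0$, and $\Lambda(q)=0$ if and only if $q$ is quadratic.*

*(ii) The rate $q(z)=|z|^2+e^{-|z|^2/2}$ satisfies **A3′** with $\alpha=0$ and $M^2=3$, and $\Lambda(q)\ge(n+2)/32$. Thus $c_n=n$ is optimal under **A3′**, up to an absolute factor.*

### D. Using $\hat\kappa$ to solve the SBP

Let $q$ be bounded below, and let $\mu_0,\mu_1$ be probability measures on $\mathbb R^n$. The static form of the SBP [17] minimizes
$$\mathcal J(\pi):=\mathrm{D_{KL}}\big(\pi\,\|\,\mu_0(\mathrm dx)\,\kappa(t_0,x,t,y)\,\mathrm dy\big)$$
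over the couplings $\pi$ of $\mu_0$ and $\mu_1$. Let $\hat{\mathcal J}$ be the same functional with $\hat\kappa$ in place of $\kappa$.

**Corollary 3.** *Assume **A1**–**A3**, and suppose $\mathcal J$ is finite at some coupling. Then $\mathcal J$ and $\hat{\mathcal J}$ have unique minimizers $\pi$ and $\hat\pi$, and*
$$|\mathcal J(\pi)-\hat{\mathcal J}(\hat\pi)|\le\delta,\qquad\|\pi-\hat\pi\|_1\le\delta,\qquad\mathcal J(\hat\pi)-\mathcal J(\pi)\le\delta^2 .$$

*Proof.* Both reference measures are finite. By (13), $|\mathcal J-\hat{\mathcal J}|\le\delta$ wherever either is finite, which gives the first bound. The couplings form a convex set closed in total variation. By [18, Thms. 2.1–2.2], the minimizers exist, are unique, and satisfy
$$\mathcal J(\hat\pi)-\mathcal J(\pi)\ge\mathrm{D_{KL}}(\hat\pi\|\pi),\qquad\hat{\mathcal J}(\pi)-\hat{\mathcal J}(\hat\pi)\ge\mathrm{D_{KL}}(\pi\|\hat\pi).$$
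The left sides add up to $\int\log(\hat\kappa/\kappa)\,\mathrm d(\hat\pi-\pi)\le\delta\|\pi-\hat\pi\|_1$. By Pinsker's inequality, the right sides add up to at least $\|\pi-\hat\pi\|_1^2$. The other two bounds follow. ∎

None of these bounds depends on the marginals.

## V. Concluding Remarks

The deterministic OCP determines the Markov kernel of a controllable LTV diffusion well beyond the linear quadratic setting. The relative error is governed by the injected noise and by the relative variation of the Hessian of the state cost. The exact formula for quadratic costs is the case where that variation is zero.

We have not determined the best power of $n$ under **A3**, which lies between one and three. For non-convex costs, our results require $\alpha\ell<1$, a condition that keeps the optimal trajectory unique.

## Appendix

The law of (1) and the quantities $S,\Gamma,\ell,\gamma$ depend on $B$ only through $D$. We therefore take $\hat B=D^{1/2}$. Controls and trajectories then both lie in $\mathcal L^2:=L^2([t_0,t];\mathbb R^n)$.

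### A. Proof of Proposition 1

**Step 1: The optimal trajectory.** The admissible controls form the affine space $u^0+\mathcal U$, where $u^0\perp\mathcal U$ is the minimum energy control. By **A2**, the cost is continuous and $(1-\alpha\ell)$-strongly convex on this space. Its unique minimizer $u^*$ is characterized by
$$\langle u^*,u\rangle+\int\nabla q(\tau,z_\tau)\cdot L_\tau u\,\mathrm d\tau=0\qquad\forall u\in\mathcal U. \tag{14}$$
Equivalently, $u^*+L^*\nabla q$ lies in the range of $L_t^*$. This says that $u^*=\hat B^\top\lambda$ with $(z,\lambda)$ solving (10).

**Step 2: The determinant.** Let $H_\tau=\nabla^2q(\tau,z_\tau)$. For $s\in[0,1]$, consider
$$\dot h=Ah+Dp,\qquad\dot p=sHh-A^\top p .$$
Let $Z^s_{\tau\sigma}$ be the $(1,2)$ block of its transition matrix, so that $Z=Z^1_{tt_0}$. For any solution and any $u'\in\mathcal U$, putting $u=\hat B^\top p$, we have
$$\tfrac{\mathrm d}{\mathrm d\tau}(p_\tau\cdot L_\tau u')=u_\tau\cdot u'_\tau+s\,h_\tau^\top H_\tau L_\tau u'. \tag{15}$$
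If $h_{t_0}=h_t=0$, integrating (15) gives $(I+s\mathbf H)u=0$. Then $u=0$ and $h=0$, and $p=0$ by controllability. Hence $Z^s_{tt_0}$ is invertible.

Next fix $\tau$ and $v$. Let $p$ jump by $-v$ at time $\tau$, and again require $h_{t_0}=h_t=0$. Then $p_{t_0}=(Z^s_{tt_0})^{-1}Z^s_{t\tau}v$. Integrating (15) now gives $(I+s\mathbf H)u=L_\tau^*v$, with $L_\tau$ restricted to $\mathcal U$. Computing $h_\tau$ in two ways, we obtain
$$Z^s_{\tau t_0}(Z^s_{tt_0})^{-1}Z^s_{t\tau}=L_\tau(I+s\mathbf H)^{-1}L_\tau^* .$$
Variation of constants gives $\partial_sZ^s_{tt_0}=\int Z^s_{t\tau}H_\tau Z^s_{\tau t_0}\mathrm d\tau$. Therefore
$$\partial_s\log\det Z^s_{tt_0}=\operatorname{tr}\big((I+s\mathbf H)^{-1}\mathbf H\big)=\partial_s\log\det(I+s\mathbf H).$$
Since $Z^0_{tt_0}=\Gamma\Phi_{t_0t}^\top$, the second identity in (11) follows.

As $Z$ is invertible, the implicit function theorem gives solutions of (10) that depend in a $C^1$ way on nearby endpoints. They are optimal by Step 1. Differentiating their cost yields $\nabla_xS=-\lambda_{t_0}$ and $\nabla_yS=\lambda_t$. This proves that $S\in C^2$ and gives the first identity in (11).

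**Step 3: The ratio.** The conditioned process in (2) is $z^0+\xi$, where $z^0$ is the trajectory of $u^0$. For any orthonormal basis $(e_k)$ of $\mathcal U$, we can write $\xi=\sum_kg_kLe_k$ with independent standard Gaussians $g_k$. By the Itô–Nisio theorem, the series converges uniformly almost surely. Also,
$$\kappa_0=((2\pi)^n\det\Gamma)^{-1/2}e^{-\|u^0\|^2/2}.$$
Apply the Cameron–Martin shift by $u^*-u^0\in\mathcal U$. By (14), the linear term in the exponent of its density is $\int\nabla q(\tau,z_\tau)\cdot\xi_\tau\,\mathrm d\tau$. Hence
$$\kappa=((2\pi)^n\det\Gamma)^{-1/2}e^{-S}\,\mathbb E\,e^{-\mathcal V(\xi)} .$$
Together with (11), this is (12). ∎

### B. Proof of Theorem 1

We need three lemmas. Write $V_k:=\nabla^kV$. A matrix in square brackets is contracted with two slots of a tensor, so $V_3[X]$ is a vector and $V_4[X,X']$ is a number.

**Lemma 1 (Global Laplace comparison).** *Let $V\in C^4(\mathbb R^d)$ satisfy $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V\succeq-\theta I$, with $0\le\theta<1$. For $s\in(0,1]$ and $u\in\mathbb R^d$, put $J=(I+s\nabla^2V(u))^{-1}$, $G_j=sJ^j$, and*
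$$\begin{aligned}\mathcal E(s,u):={}&\tfrac18\langle V_3[G_1],G_2V_3[G_1]\rangle+\tfrac14\langle V_3[G_1],G_1V_3[G_2]\rangle\\&+\tfrac14\langle V_3,(G_1\otimes G_1\otimes G_2)V_3\rangle-\tfrac14V_4[G_1,G_2].\end{aligned}\tag{16}$$
*If $|\mathcal E(s,u)|\le s\delta$ for all $s,u$, then for a standard Gaussian vector $g$,*
$$\Big|\log\Big(\det(I+\nabla^2V(0))^{1/2}\,\mathbb Ee^{-V(g)}\Big)\Big|\le\delta .$$

*Proof.* For $s\in[0,1]$, the map $u\mapsto u+s\nabla V(u)$ is a $C^3$ diffeomorphism. Let $u(s,\varphi)$ be its inverse, and define the following functions of $(s,\varphi)$:
$$W=V(u)+\tfrac s2|\nabla V(u)|^2,\qquad f=\tfrac12\log\det(I+s\nabla^2V(u)),\qquad\psi=e^{-f-W}.$$
Then $\psi(0,\cdot)=e^{-V}$ and $\psi(1,0)=\det(I+\nabla^2V(0))^{-1/2}$.

For $s>0$, $W$ is the Moreau envelope $\min_{u'}\{V(u')+|u'-\varphi|^2/(2s)\}$. We have
$$\nabla_\varphi u=J,\qquad\nabla W=\nabla V(u),\qquad\partial_sW=-\tfrac12|\nabla W|^2,\qquad\Delta W=\operatorname{tr}(J\nabla^2V).$$
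The operator $\partial_s+\nabla W\cdot\nabla$ annihilates $u$, so it sends $f$ to $\frac12\Delta W$. Consequently
$$\partial_s\psi-\tfrac12\Delta\psi=-\chi\psi,\qquad\chi:=\tfrac12(|\nabla f|^2-\Delta f).$$
Differentiating $u+s\nabla V(u)=\varphi$ twice gives $\Delta u=-sJV_3[J^2]$. The chain rule then gives $\nabla f=\frac s2JV_3[J]$ and
$$\Delta f=\tfrac s2V_4[J,J^2]-\tfrac{s^2}2\langle V_3,(J\otimes J\otimes J^2)V_3\rangle-\tfrac{s^2}2\langle V_3[J],JV_3[J^2]\rangle .$$
Thus $\chi=\mathcal E/s$, and $|\chi|\le\delta$.

Let $w$ be a standard Brownian motion in $\mathbb R^d$. By Itô's formula,
$$\psi(1-r,w_r)\exp\Big(-\int_0^r\chi(1-\rho,w_\rho)\,\mathrm d\rho\Big),\qquad0\le r\le1,$$
is a local martingale. The bounds $\nabla^2V\succeq-\theta I$ and $V\ge-\theta|\cdot|^2/2$ give
$$\psi(s,\varphi)\le(1-s\theta)^{-d/2}e^{\theta|\varphi|^2/(2-2s\theta)}=\mathbb Ee^{\theta|\varphi+\sqrt sg|^2/2}.$$
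So this local martingale is dominated by the uniformly integrable martingale $e^\delta\,\mathbb E[e^{\theta|w_1|^2/2}\mid w_r]$, and is a true martingale. Equating its expectations at $r=0$ and $r=1$ proves the lemma. ∎

**Lemma 2 (Riccati bound).** *Let $K_\tau\succeq0$ be continuous and $s>0$. Let $P_\tau\succeq0$ be the Kalman–Bucy covariance defined by*
$$\dot P=AP+PA^\top+sD-PKP,\qquad P_{t_0}=0 .$$
*Then, for all $u\in\mathcal L^2$, $v\in\mathbb R^n$ and $\tau\in[t_0,t]$,*
$$2v\cdot L_\tau u-\frac{\|u\|^2}s-\int_{t_0}^t|Lu|_K^2\le v^\top P_\tau v,\qquad\int_{t_0}^t\operatorname{tr}(PKP)\le s\gamma. \tag{17}$$

*Proof.* Let $h=Lu$, and solve $\dot p=-(A-PK)^\top p$ with $p_\tau=v$. Then
$$2(p\cdot h)^{\cdot}=2p^\top\hat Bu+2p^\top PKh,\qquad(p^\top Pp)^{\cdot}=s|\hat B^\top p|^2+|Pp|_K^2 .$$
Hence $2(p\cdot h)^\cdot\le(p^\top Pp)^\cdot+|u|^2/s+|h|_K^2$. Integrating over $[t_0,\tau]$ gives the first inequality. For the second, integrate
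$$\tfrac{\mathrm d}{\mathrm d\tau}\big(e^{\int_\tau^ta}\operatorname{tr}P\big)\le e^{\int_\tau^ta}\big(s\operatorname{tr}D-\operatorname{tr}(PKP)\big)$$
and use $P_t\succeq0$ and $a\ge0$. ∎

Let $E_\tau$ denote multiplication by the indicator of $[t_0,\tau]$. The next lemma adapts the proof of the matrix Carleson embedding theorem in [15]. It is not needed under **A3′**.

**Lemma 3 (Causal truncation).** *Let $U$ be a Hilbert–Schmidt operator on $\mathcal L^2$ with kernel $U(\tau,\sigma)$, and suppose $\operatorname{rank}((I-E_\tau)UE_\tau)\le r$ for all $\tau$. Then the operator $U^\triangleleft$ with kernel $\mathbf 1_{\sigma<\tau}U(\tau,\sigma)$ satisfies $\|U^\triangleleft\|\le2er\|U\|$.*

*Proof.* Assume $\|U\|=1$, and fix $u$ with $\|u\|=1$. For a partition $(\tau_k)$ of $[t_0,t]$, put
$$E_k=E_{\tau_k},\qquad C_k=(E_{k+1}-E_k)UE_k,\qquad N_k=E_kU^*(I-E_k)UE_k .$$
Then $0\preceq N_k\preceq I$, $\operatorname{rank}N_k\le r$, and $N_k=C_k^*C_k+E_kN_{k+1}E_k$. For $\rho\ge0$, let
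$$m_k:=\max_{v\in\operatorname{ran}E_k}\{2\langle u,v\rangle-\|v\|^2-\rho\langle v,N_kv\rangle\}\in[0,1].$$
The maximizer is $v_k=(I+\rho N_k)^{-1}E_ku$. Using it as a competitor for $m_{k+1}$ gives $m_{k+1}\ge m_k+\rho\|C_kv_k\|^2$. Thus $\rho\sum_k\|C_kv_k\|^2\le1$.

By Cramer's rule on the range of $N_k$, the function
$$F(\rho):=\sum_k\det(I+\rho N_k)^2\|C_kv_k\|^2$$
is a polynomial. It satisfies $0\le F(\rho)\le\rho^{-1}(1+\rho)^{2r}$ for $\rho>0$. By [15, Lemma 2.2], a polynomial with $|F(\rho)|\le\rho^{-1}(1+\rho)^j$ for all $\rho>0$ has $|F(0)|\le e^2j^2$. Hence
$$\Big\|\sum_kC_ku\Big\|^2=F(0)\le4e^2r^2 .$$
As the mesh tends to zero, $\sum_kC_k\to U^\triangleleft$ in Hilbert–Schmidt norm. ∎

The proof of the theorem has four steps.

**Step 1: Reduction to finite dimension.** Let $\mathcal U_N\subset\mathcal U$ consist of the controls that are constant on each of $2^N$ equal subintervals. These spaces increase. Their union is dense in $\mathcal U$, because dyadic step functions are dense in $\mathcal L^2$ and $L_t$ has a right inverse whose range consists of such functions.

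Choose the basis $(e_k)$ of Appendix A adapted to these spaces, and let $\xi^N$ be the partial sum corresponding to $\mathcal U_N$. Then $\mathcal V(\xi^N)\to\mathcal V(\xi)$ almost surely. By **A2** and Jensen's inequality,
$$e^{-\mathcal V(\xi^N)}\le e^{\alpha\|\xi^N\|^2/2}\le\mathbb E\big[e^{\alpha\|\xi\|^2/2}\mid\xi^N\big].$$
The covariance of $\xi$ is trace class with norm $\ell$, and $\alpha\ell<1$. So the right side is uniformly integrable, and $\mathbb Ee^{-\mathcal V(\xi^N)}\to\mathbb Ee^{-\mathcal V(\xi)}$. The compressions of $\mathbf H$ to $\mathcal U_N$ converge in trace norm, so the corresponding determinants converge too.

By (12) and Lemma 1 with $\theta=\alpha\ell$, it suffices to prove $|\mathcal E(s,u)|\le s\delta$ for the function $V(u):=\mathcal V(Lu)$ on $\mathcal U_N$.

**Step 2: Reduction to two estimates.** Fix $N$, $s\in(0,1]$ and $u\in\mathcal U_N$. Evaluate $K$ and all derivatives of $q$ at $(\tau,z_\tau+L_\tau u)$. Restrict $L$ and $L_\tau$ to $\mathcal U_N$ unless stated otherwise. Put
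$$G:=(s^{-1}I+L^*KL)^{-1},\qquad O:=G^{1/2}L^*K^{1/2},\qquad\Sigma_j(\tau):=L_\tau G_jL_\tau^* .$$
Since $OO^*\preceq I$, the operator $O$ is a contraction. Maximizing the left side of the first inequality in (17) over $\mathcal U_N$ gives $L_\tau GL_\tau^*\preceq P_\tau$.

We have $G_1^{-1}=G^{-1}-\alpha L^*L\succeq\beta^{-1}G^{-1}$ and $J\preceq\beta I$. Therefore, for $j=1,2$,
$$G_j\preceq\beta^jG,\qquad\Sigma_j\preceq\beta^jP,\qquad G_jL^*KLG_j\preceq\beta sJ^{2j-1}\preceq s\beta^{2j}I. \tag{18}$$
Also,
$$V_3[G_j]=L^*\big(\nabla^3q[\,\cdot\,,\Sigma_j]\big),\qquad V_4[G_1,G_2]=\int\nabla^4q[\Sigma_1,\Sigma_2]\,\mathrm d\tau .$$

We will find functions $\nu_1,\nu_2$ of $\tau$ such that
$$|\nabla^3q[h,\Sigma_j]|\le M|h|_K\nu_j,\qquad|\nabla^4q[\Sigma_1,\Sigma_2]|\le M^2\nu_1\nu_2,\qquad\int\nu_j^2\le c_n\beta^{2j}s\gamma, \tag{19}$$
and we will show that
$$\langle V_3,G^{\otimes3}V_3\rangle\le c_nM^2s\gamma. \tag{20}$$
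These two estimates finish the proof. The first part of (19) says that $\nabla^3q[\cdot,\Sigma_j]=K^{1/2}b_j$ with $|b_j|\le M\nu_j$. Hence
$$\|G^{1/2}V_3[G_j]\|^2=\|Ob_j\|^2\le c_n\beta^{2j}M^2s\gamma .$$
By (18)–(20) and Cauchy–Schwarz, each of the four terms in (16) is at most $c_n\beta^4M^2s\gamma$ in absolute value, apart from its coefficient. The absolute values of the coefficients add up to $7/8$.

We record one tool for (20). Suppose a measurable field of 3-tensors has the form
$$\mathcal F(\tau)=\sum_{i=1}^nK^{1/2}f_i\otimes K^{1/4}Y_iK^{1/4},\qquad\|Y_i(\tau)\|\le\mu, \tag{21}$$
with $(f_i(\tau))$ orthonormal. Let $X=K^{1/4}L_\tau GL_\tau^*K^{1/4}$. Then
$$\operatorname{tr}X^2\le\operatorname{tr}(PK^{1/2}PK^{1/2})\le\operatorname{tr}(PKP).$$
Applying the contraction $O$ in the first slot, and then (17), we get
$$\Big\|\int(G^{1/2}L_\tau^*)^{\otimes3}\mathcal F\,\mathrm d\tau\Big\|_F^2\le\int\sum_i\operatorname{tr}(XY_iXY_i^\top)\le n\mu^2\int\operatorname{tr}X^2\le n\mu^2s\gamma. \tag{22}$$
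For $\mathcal F=\nabla^3q$, the leftmost expression is the left side of (20).

From now on, $(f_i)$ is a measurable orthonormal eigenbasis of $K$, with eigenvalues $k_i^2$ and $k_1\ge\dots\ge k_n\ge0$.

**Step 3: The estimates under A3′.** At an arbitrary point $(\tau,z)$, let $\phi(r)=v^\top K(\tau,z+rh)v$ and $k=M|h|$. Then $\phi\ge0$ and $\phi''\le k^2\phi$. Variation of constants gives
$$0\le\phi(r)\le\phi(0)\cosh kr+\phi'(0)\,k^{-1}\sinh kr\qquad\forall r\in\mathbb R,$$
with the usual interpretation when $k=0$. Letting $r\to\pm\infty$ shows $|\phi'(0)|\le k\phi(0)$. That is,
$$|\nabla^3q[h,v,v]|\le M|h||v|_K^2 ,$$
which is Bach's self-concordance condition [19]. Polarizing this inequality and (9), and permuting the slots, we obtain
$$|\nabla^3q[h,v,v']|\le M|h|_K|v||v'|_K,\qquad|\nabla^4q[h,h',v,v']|\le M^2|h||h'|_K|v||v'|_K. \tag{23}$$
In particular, **A3** holds.

If a symmetric matrix $Y$ satisfies $|v^\top Yv'|\le\mu|v||v'|_K$ for all $v,v'$, then $Y^2\preceq\mu^2K$. Operator monotonicity of the square root then gives $\pm Y\preceq\mu K^{1/2}$. Use this once in the first inequality of (23) and twice in the second:
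$$|\nabla^3q[h,v,v]|\le M|h|_K\,v^\top K^{1/2}v,\qquad|\nabla^4q[h,h,v,v]|\le M^2(h^\top K^{1/2}h)(v^\top K^{1/2}v).$$
Take $\nu_j=\beta^j\operatorname{tr}(K^{1/2}P)$. Since $\nu_j^2\le n\beta^{2j}\operatorname{tr}(PKP)$, estimates (17) and (18) give (19) with $c_n=n$.

The third-derivative bound with $h=f_i$ also shows that $\nabla^3q$ has the form (21) with $\mu=M$. So (22) gives (20) with $c_n=n$.

**Step 4: The estimates under A3.** For $i\le j\le l$, apply (8) with $h=f_l$ and $v=f_i\pm f_j$, or $v=f_i$ if $i=j$. This gives
$$|\nabla^3q[f_i,f_j,f_l]|\le Mk_ik_l\le Mk_i(k_jk_l)^{1/2}.$$
Split $\nabla^3q$ into three tensors, according to the first slot in which the smallest index occurs. After a permutation of slots, each has the form (21), with the entries of $Y_i$ in the eigenbasis bounded by $M$. Thus $\mu=nM$ is admissible, and (22) gives (20) with constant $9n^3$.

For (19), take a spectral decomposition $\Sigma_j=\sum_i\sigma_iv_iv_i^\top$. We have
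$$\sum_i\sigma_i|v_i|_K\le\sqrt n\,\|K^{1/2}\Sigma_j\|_F=:\nu_j .$$
By (8), the first two parts of (19) hold. It remains to bound $\int\nu_j^2$.

Let $\Pi$ be the orthogonal projection of $\mathcal L^2$ onto $\mathcal U_N$, and let $U_j:=K^{1/2}LG_j\Pi$. This finite rank operator satisfies $\|U_j\|^2\le s\beta^{2j}$ by (18), and
$$K_\tau^{1/2}\Sigma_j(\tau)=\int_{t_0}^\tau U_j(\tau,\sigma)\hat B_\sigma^\top\Phi_{\tau\sigma}^\top\,\mathrm d\sigma. \tag{24}$$

To apply Lemma 3, define $\mathrm r(X):=\sup_\tau\operatorname{rank}(XE_\tau-E_\tau X)$ for operators on $\mathcal L^2$. This quantity is subadditive under sums and products, is unchanged by adjoints and inverses, and vanishes for multiplication operators.

For the unrestricted operator $L$, the commutator is $(I-E_\tau)LE_\tau$. It factors through the state at time $\tau$, so $\mathrm r(L)\le n$. The projection onto step functions has $\mathrm r\le2n$, since only the subinterval containing $\tau$ contributes. It differs from $\Pi$ by an operator of rank at most $n$, so $\mathrm r(\Pi)\le4n$. From
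$$U_j=sK^{1/2}L\big(I+s\Pi L^*(\nabla^2q)L\Pi\big)^{-j}\Pi$$
we get $\mathrm r(U_j)\le n+20n+4n=25n$. Lemma 3 now yields
$$\|U_j^\triangleleft\|^2\le(50en)^2s\beta^{2j}.$$

Finally, we factor $\Phi$. Let $\tilde\Phi$ be the transition matrix of $\tilde A=A-\frac a2I$, and define $\Theta_\sigma:\mathbb R^n\to\mathbb R^n\times\mathcal L^2$ by
$$\Theta_\sigma v=\big(\tilde\Phi_{t\sigma}v,\ \ r\mapsto\mathbf 1_{r>\sigma}(-\tilde A_r-\tilde A_r^\top)^{1/2}\tilde\Phi_{r\sigma}v\big).$$
Integrating $\partial_r(\tilde\Phi_{r\tau}^\top\tilde\Phi_{r\sigma})$ over $[\tau,t]$ gives $\Theta_\tau^*\Theta_\sigma=\tilde\Phi_{\tau\sigma}$ for $\sigma\le\tau$. In particular, each $\Theta_\tau$ is an isometry.

Put $\eta_\tau=\exp(\frac12\int_\tau^ta)\ge1$ and $R_\sigma=\eta_\sigma\hat B_\sigma^\top\Theta_\sigma^*$. Then $\int\|R_\sigma\|_F^2\,\mathrm d\sigma=\gamma$, and (24) becomes
$$K_\tau^{1/2}\Sigma_j(\tau)=\eta_\tau^{-1}(U_j^\triangleleft R)_\tau\,\Theta_\tau ,$$
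where $U_j^\triangleleft$ acts on $R$ column by column. Therefore
$$\int\nu_j^2\le n\|U_j^\triangleleft\|^2\gamma\le(50e)^2n^3\beta^{2j}s\gamma .$$
So (19) and (20) hold with $c_n=(50e)^2n^3$. ∎

### C. Proof of Theorem 2

The upper bound in (i) is Theorem 1. For the lower bounds we may assume $\Lambda:=\Lambda(q)<\infty$.

**Step 1: Testing at a rest point.** Fix $z$, and let $H=\nabla^2q(z)$. Choose an $H$-orthonormal basis $(v_i)$, and write $q_{ijk}$ and $q_{ijkl}$ for the derivatives of $q$ at $z$ in this basis.

Subtract from $q$ the linear function with gradient $\nabla q(z)$, and take $x=y=z$. The optimal trajectory is then constant. For positive $\omega_i,T,\varepsilon$, take
$$D=\varepsilon^4\sum_i\omega_i^2v_iv_i^\top,\qquad[t_0,t]=[0,T/\varepsilon^2].$$
Then $\gamma=\varepsilon^2T\sum_i\omega_i^2|v_i|^2$.

Let $\zeta=\sum_i\zeta_iv_i$, where the $\zeta_i$ are independent Brownian bridges on $[0,T]$ with variance rates $\omega_i^2$. After rescaling time, (12) reads $\kappa/\hat\kappa=\mathbb Ee^{-F(\varepsilon)}/\mathbb Ee^{-F(0)}$, where
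$$F(\varepsilon)=\int_0^T\!\!\int_0^1(1-r)\,\nabla^2q(z+r\varepsilon\zeta_\tau)[\zeta_\tau,\zeta_\tau]\,\mathrm dr\,\mathrm d\tau\ge0 .$$
This function is $C^2$ in $\varepsilon$, with
$$F'(0)=\tfrac16\int\nabla^3q(z)[\zeta^{\otimes3}],\qquad F''(0)=\tfrac1{12}\int\nabla^4q(z)[\zeta^{\otimes4}].$$
On the event $\varepsilon\|\zeta\|_\infty\le1$, its first two derivatives on $[0,\varepsilon]$ are bounded by a fixed polynomial in $\|\zeta\|_\infty$. The complementary event has probability smaller than any power of $\varepsilon$. Taylor's formula, dominated convergence and the symmetry $\zeta\mapsto-\zeta$ give
$$\log(\kappa/\hat\kappa)=\varepsilon^2\mathcal W+o(\varepsilon^2),\qquad\mathcal W=\tfrac12\tilde{\mathbb E}\big[F'(0)^2-F''(0)\big].$$
Here $\tilde{\mathbb E}$ is expectation under the law of $\zeta$ reweighted by $e^{-F(0)}$. Under this law the $\zeta_i$ are independent centered Gaussian processes, with covariances
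$$g_i(\tau,\sigma)=\frac{\omega_i\sinh(\omega_i\min(\tau,\sigma))\,\sinh(\omega_i(T-\max(\tau,\sigma)))}{\sinh\omega_iT}.$$
Wick's formula gives
$$\begin{aligned}\mathcal W={}&-\tfrac18\sum_{i,j}q_{iijj}\int g_i(\tau,\tau)g_j(\tau,\tau)+\tfrac1{12}\sum_{i,j,k}q_{ijk}^2\iint g_ig_jg_k\\&+\tfrac18\sum_{i,j,k}q_{iik}q_{jjk}\iint g_i(\tau,\tau)g_k(\tau,\sigma)g_j(\sigma,\sigma).\end{aligned}$$
By the definition of $\Lambda$,
$$|\mathcal W|\le\Lambda T\sum_i\omega_i^2|v_i|^2. \tag{25}$$

As $\omega_i\to0$, we have $g_i\to0$ uniformly. Hence (25) remains true when all sums are restricted to any subset of the indices.

Next, $0\le g_i\le\frac{\omega_i}2e^{-\omega_i|\tau-\sigma|}$, and $g_i$ approaches this upper bound far from the ends of $[0,T]$. Divide (25) by $T$ and let $T\to\infty$. For any subset of the indices we obtain
$$\Big|-\frac1{32}\sum_{i,j}\omega_i\omega_jq_{iijj}+\frac1{32}\sum_k\Big(\sum_i\omega_iq_{iik}\Big)^2+\frac1{48}\sum_{i,j,k}\frac{\omega_i\omega_j\omega_k\,q_{ijk}^2}{\omega_i+\omega_j+\omega_k}\Big|\le\Lambda\sum_i\omega_i^2|v_i|^2. \tag{26}$$

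**Step 2: Extracting A3.** Below, $\lesssim$ hides absolute constants.

Use (25) with the single index $1$ and $\omega_1=1$. It becomes
$$|-\theta_4(T)q_{1111}+\theta_3(T)q_{111}^2|\le\Lambda T|v_1|^2 ,$$
where $\theta_3,\theta_4$ are universal positive functions. As $T\to0$, $\theta_4$ has order $T^3$ and $\theta_3$ has order $T^5$, so their ratio is not constant. Two suitable values of $T$ therefore give
$$|q_{1111}|+q_{111}^2\lesssim\Lambda|v_1|^2. \tag{27}$$
This settles the case $n=1$.

For $n\ge2$, use (26) with indices $\{1,2\}$, $\omega_1=1$ and $\omega_2\to0$. The only surviving term not controlled by (27) is $q_{112}^2/32$. Hence
$$q_{112}^2\lesssim\Lambda|v_1|^2. \tag{28}$$
The $H$-orthonormal basis was arbitrary. Decomposing $h$ into a multiple of $v$ and an $H$-orthogonal part, we get from (27)–(28) the first inequality in (8), with $M^2\lesssim\Lambda$.

Now use (26) with indices $\{1,2\}$ and $\omega_i=1/|v_i|$. By (27), (28) and their versions with the indices exchanged, every term not involving $q_{1122}$ is $O(\Lambda)$. Thus
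$$|q_{1122}|\lesssim\Lambda|v_1||v_2|. \tag{29}$$

For a general pair, we may assume $|h|_H=|v|_H=1$ and $|v|\le|h|$. By (27), the quartic polynomial $r\mapsto\nabla^4q[(v+rh)^{\otimes4}]$ is $O(\Lambda|v|^2)$ on $|r|\le|v|/|h|$. Bounding its linear coefficient gives
$$|\nabla^4q[h,v,v,v]|\lesssim\Lambda|h||v| .$$
Write $h=\rho v+h'$, with $h'$ being $H$-orthogonal to $v$. Then $|\rho|\le1$, $|h'|_H\le1$ and $|h'|\le2|h|$, and
$$\nabla^4q[h,h,v,v]=\nabla^4q[h',h',v,v]+2\rho\,\nabla^4q[h,v,v,v]-\rho^2\,\nabla^4q[v,v,v,v].$$
By (27), (29) and the preceding bound, each term is $O(\Lambda|h||v|)$. This is the second inequality in (8). Since $z$ was arbitrary, $M_*^2\lesssim\Lambda$.

**Step 3: Dependence on the dimension.** For $q=|z|^2+e^{-|z|^2/2}$, we have $\nabla^2q\succeq I$, $\nabla^2q(0)=I$ and $\nabla^3q(0)=0$. Writing $e^{-|z|^2/2}=\mathbb E\cos(g\cdot z)$ with $g$ standard Gaussian, we find
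$$|\nabla^4q[h,h,v,v]|\le\mathbb E\big[(g\cdot h)^2(g\cdot v)^2\big]\le3|h|^2|v|^2,\qquad\sum_{i,j}q_{iijj}(0)=\mathbb E|g|^4=n(n+2).$$
So **A3′** holds with $M^2=3$. At $z=0$ with all $\omega_i=1$, inequality (26) reads $n(n+2)/32\le\Lambda n$, which proves (ii). ∎
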